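\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Noise-Shaped Chebyshev Iteration and the\\ Matrix--Vector Complexity of Functions of a Pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated methods for a symmetric pencil $(A,B)$ apply a polynomial in $B^{-1}A$ and replace each inversion of $B$ by an inner iteration. This paper asks how much inner work is necessary. Let $I\preceq B\preceq\kappa I$ with $\kappa\ge2$, and let the eigenvalues of the pencil lie in $[-1,1]$. For every continuous $f$, the number of products with $A$ and $B$ needed to compute $f(B^{-1}A)v$ to accuracy $\eps$, in exact arithmetic and in the worst case over all dimensions, is
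\[
\big(h+O(n\log 2n)\big)\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
Here $n$ is the polynomial degree needed to approximate $f$ within $\eps/2$, and $h=\sum_j\log_+(\sigma_j/\eps)$ is formed from the singular values of the Hankel matrix of Chebyshev coefficients of $f$. The upper bound comes from a Chebyshev iteration that feeds the residuals of its inner solves into later steps. The lower bound holds for all randomized algorithms. It implies that $O(\log(1/\eps))$ products suffice if and only if $f$ is rational. For matrix powers and for projection across an interior spectral gap, we determine the complexity up to absolute constants in a high-accuracy range. We apply the latter result to canonical correlation analysis.
\end{abstract}

\section{Introduction}
Applying a function of a matrix to a vector is a basic step in eigenvalue computations. The power method applies a monomial, momentum methods apply a Chebyshev polynomial, and spectral projection applies a step function. For a single symmetric matrix, the cost is governed by the degree of a polynomial approximation. For a generalized eigenproblem $Aw=\lambda Bw$, the relevant matrix is $B^{-1}A$. When $B$ is too large to factor, every multiplication by this matrix requires an iterative solve.

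We consider the computation of
\begin{equation}\label{eq:class}
f(H)v,\qquad H=B^{-1}A,\qquad\text{where}\quad I\preceq B\preceq\kappa I,\quad -B\preceq A\preceq B,
\end{equation}
and where the real symmetric matrices $A$ and $B$ are available only through products with vectors. Canonical correlation analysis (CCA) leads to such a pencil, with covariance matrices in $B$ and a cross-covariance in $A$. After scaling, so do finite element models with a mass matrix.

The standard method accelerates twice. It runs $n$ steps of a Chebyshev recurrence, and in each step it runs an accelerated solver for $B$. For $|f|\le1$ and accuracy $\eps$, this takes $O(\sqrt\kappa\,n\log(n/\eps))$ products. Is this nesting optimal, and must all $n$ solves be accurate? We show that, apart from $O(\log n)$ digits per solve, the inner work is governed by \emph{rational} approximation of $f$, although the algorithm applies a polynomial and solves no shifted system.

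\subsection{Related Work}
Three lines of work are relevant.

\subsubsection{Acceleration with inexact solves}
Golub and Overton~\cite{GO88} analyzed the inexact Chebyshev iteration for linear systems. Inexact methods for generalized eigenvectors and CCA appear in~\cite{GJK16,AL17a}. Our starting point is the method of Mai and Johansson~\cite{MJ19}, which combines the recurrence for Chebyshev polynomials with approximate least squares solves. Its noise tolerance was recently characterized in~\cite{AEM26}. These methods seek a solution of a linear system or an invariant subspace, so later steps can repair earlier errors.

When the target is the vector $f(H)v$, early errors persist. The best general bound that we know is the one above, which follows from the stability of the Chebyshev recurrence~\cite{AL17b}; see~\cite{MMS18} for the Lanczos method. Relaxation strategies~\cite{SS03,BF05,EH06} loosen the tolerance as the outer iteration converges. When convergence is geometric, this saves a constant factor.

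\subsubsection{Error feedback}
Compensating a known error in later steps is called noise shaping in signal processing~\cite{GC89}. Taking the feedback weights from a triangular factorization is the idea behind Babai's nearest plane algorithm~\cite{Bab86} and recent methods for quantizing neural networks~\cite{CCKD23}. We borrow this device and apply it to the residuals of inner solves.

\subsubsection{Matrix--vector lower bounds}
Chewi et al.~\cite{Che24} reduce randomized algorithms to block Krylov methods. This gives tight bounds for linear systems~\cite{DEM26,Sha26} by bounding the degree of a polynomial. Our Lemma~\ref{lem:reduce} is a variant of that reduction which preserves the number of products. Our main lower bound counts products rather than degree, and it relies on $A$ and $B$ not commuting. It is related to Nisan's rank method for noncommutative branching programs~\cite{Nis91} and to the determinant potential used for PCA in~\cite{SAR18}. The hard instance is a standard model from free probability~\cite{Shl99}.

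\begin{table}[t]
\caption{Products needed for $f(H)v$, in units of $\sqrt\kappa$ and up to absolute constants, with $\ell=\log(1/\eps)$. The parameter ranges are given in Corollary~\ref{cor:main} and Theorem~\ref{thm:app}.}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Function & Nested Chebyshev & This paper & Lower bound\\
\midrule
any continuous $|f|\le1$ & $n\log(n/\eps)$ & $h+n\log 2n$ & Theorems~\ref{thm:lower} and~\ref{thm:degree}\\
Chebyshev polynomial $T_n$ & $n\log(n/\eps)$ & $n\log(n/\eps)$ & matching\\
power $x^s$ & $\sqrt s\,\ell^{3/2}$ & $\sqrt{s\ell}+\ell^2$ & matching\\
$\sign x$, gap $\Delta$ & $\ell^2/\Delta$ & $\ell/\Delta+\ell^2\log(1/\Delta)$ & matching\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
All results concern~\eqref{eq:class} with $\kappa\ge2$, in exact arithmetic and with no restriction on the dimension. They are summarized in Table~\ref{tab}.
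\begin{itemize}
\item We give a noise-shaped Chebyshev iteration, \texttt{NSCI}, that works with any inner solver. Its inner tolerances $\tau_t$ satisfy $\sum_t\log(1/\tau_t)\le h+3n\log4n$, where $h$ is the Hankel entropy of Definition~\ref{def:h}.
\item We prove that every randomized algorithm needs $(h-\frac32n)/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ products. Hence \texttt{NSCI} is optimal, including the leading constant, whenever $h\gg n\log 2n$. For one matrix, every analytic function can be applied with $O(\log(1/\eps))$ products. For a pencil, only rational functions can.
\item We show that the term $n\log n$ is necessary for $T_n$, and that a damped recurrence removes it for powers and for the sign function. This gives matching bounds for $x^s$ when $s$ is large and $e^{-s}\le\eps\le1/s$, and for a small gap $\Delta$ at the origin when $\eps\le\Delta^2$.
\end{itemize}

\subsection{Notation}
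We write $\|u\|_B=(u^*Bu)^{1/2}$, $\log_+=\max\{\log,0\}$, and
\[
\ell=\log\frac1\eps,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Throughout, $0<\eps\le1/3$ and $\kappa\ge2$, so that $\log(1/\rho)=\Theta(1/\sqrt\kappa)$. The matrix $H$ is self-adjoint in the $B$-inner product, with spectrum in $[-1,1]$. For a sequence of vectors $x=(x_1,\dots,x_n)$ we put $\|x\|^2=\sum_t\|x_t\|_B^2$. Matrices with $n$ columns act on such sequences through the index $t$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order, and $f[x,y]=(f(x)-f(y))/(x-y)$. The letters $c,C$ denote positive absolute constants.

\subsection{Preliminaries}
\begin{definition}[Chebyshev coefficients and degree]
Let $U_{-1}=0$, $U_0=1$ and $U_j=2xU_{j-1}-U_{j-2}$, so that $\sum_jU_j(x)w^j=(1-2wx+w^2)^{-1}$. For a continuous $f:[-1,1]\to\R$ put
\begin{equation}\label{eq:coef}
a_j=\frac2\pi\int_{-1}^1f(x)U_j(x)\sqrt{1-x^2}\,dx=\frac1{2\pi}\int_0^{2\pi}f(\cos\theta)(1-e^{2i\theta})e^{ij\theta}\,d\theta .
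\end{equation}
Let $n(f,\eps)$ be the least degree of a polynomial within $\eps$ of $f$ on $[-1,1]$.
\end{definition}

The $U_j$ are orthonormal for the weight in~\eqref{eq:coef}, and $|U_j|\le j+1$ on $[-1,1]$. We use three classical facts.

\begin{proposition}[see \cite{Tre13} and {\cite[Theorem~3.3]{SV14}}]\label{prop}
\leavevmode
\begin{enumerate}
\item[(a)] If $p$ has degree at most $n$ and $|p|\le1$ on $[-1,1]$, then $|p(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^n\le e^{n|z|}$ for all complex $z$.
\item[(b)] If $f$ is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $r>1$, then a polynomial of degree at most $n$ approximates it within $2Mr^{-n}/(r-1)$.
\item[(c)] $n(x^s,\eps)\le\lceil\sqrt{2s\log(2/\eps)}\,\rceil$.
\end{enumerate}
\end{proposition}

\section{Hankel Matrices, Inner Solvers and Functions of a Pencil}

\subsection{Why should a Hankel matrix govern the cost?}
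Let $p=\sum_{t=0}^na_tU_t$. Suppose that we run the Chebyshev recurrence with errors $\xi_t$:
\[
x_{-1}=0,\qquad x_0=v,\qquad x_t=2Hx_{t-1}-x_{t-2}+\xi_t .
\]
By linearity,
\begin{equation}\label{eq:error}
x_t=U_t(H)v+\sum_{j=1}^tU_{t-j}(H)\xi_j,\qquad
\sum_{t=0}^na_tx_t-p(H)v=\sum_{i=0}^{n-1}U_i(H)\sum_{j=1}^na_{i+j}\xi_j,
\end{equation}
where $a_t=0$ for $t>n$. The errors reach the output only through the Hankel matrix $(a_{i+j})$. If this matrix has few large singular values, only a few combinations of the errors need to be very small.

\begin{definition}[Hankel entropy]\label{def:h}
Let $\Gamma_f=(a_{i+j+1})_{i,j\ge0}$ and $\sigma_j=\sigma_j(\Gamma_f)$. We define
\[
h(f,\eps)=\sum_{j\ge1}\log_+(\sigma_j/\eps).
\]
When $f$ and $\eps$ are clear, we write $h=h(f,\eps)$ and $n=n(f,\eps/2)$.
\end{definition}

\begin{lemma}\label{lem:hankel}
Let $f$ be continuous on $[-1,1]$.
\begin{enumerate}
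\item[(a)] $\Gamma_f$ is compact, $\|\Gamma_f\|\le2\|f\|_\infty$, and $\sigma_j\le\eps$ for $j>n$.
\item[(b)] If $f$ is within $\eps/2$ of a ratio of two polynomials of degree at most $k$, then $h\le k\log_+(2\|f\|_\infty/\eps)$.
\item[(c)] If $x_1,\dots,x_k,y_1,\dots,y_k\in[-1,1]$ and $|x_i-y_j|\ge\delta>0$ for all $i,j$, then
\[
h\ge k\ell+\log\big|\det(f[x_i,y_j])\big|-k\log\big(k(4n^3+1/\delta)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:hankel}.\end{proof}

The rational degree $k$ in part (b) is often much smaller than $n$. For a step function with gap $\Delta$, it is $O(\ell\log(1/\Delta))$ by Zolotarev's theorem, while the polynomial degree has order $\ell/\Delta$.

\subsection{Inner solvers}
A \emph{solve with tolerance} $\tau\in(0,1)$ takes a vector $r$ and returns $x$ with
\begin{equation}\label{eq:solve}
\|x-B^{-1}r\|_B\le\tau\|B^{-1}r\|_B .
\end{equation}
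The \emph{total precision} of a sequence of solves is $\sum_t\log(1/\tau_t)$. It measures the work of any linearly convergent solver. For example, the Chebyshev iteration for $B$ has error at most $2\rho^m$ after $m-1$ products. It therefore achieves~\eqref{eq:solve} with at most $\log(2/\tau)/\log(1/\rho)$ products.

\subsection{The matrix--vector complexity of a function}
\begin{definition}[Complexity]\label{def:Q}
An algorithm receives $v\in\R^d$ and adaptively requests products $Au$ or $Bu$ for vectors $u$ of its choice. All other computation is free. Let $Q(f,\eps,\kappa)$ be the least $q$ with the following property. For every $d$ there is a randomized algorithm that makes at most $q$ requests and, for every input of the form~\eqref{eq:class}, returns $y$ with
\begin{equation}\label{eq:goal}
\|y-f(H)v\|_B\le\eps\|v\|_B
\end{equation}
with probability at least $1/2$.
\end{definition}

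\section{Computing a Function of a Pencil}
We first present \texttt{NSCI} and bound its total precision. We then give the lower bounds.

\subsection{Description of the algorithm}
The error $\xi_t$ is unknown to the algorithm, but the residual $e_t=B\xi_t$ can be computed. Algorithm~\ref{alg} subtracts a combination of past residuals from each new right-hand side. Both the feedback weights and the tolerances come from a positive definite $n\times n$ matrix $G$, which does not depend on $A$, $B$ or $v$.

\begin{algorithm}[ht]
\caption{Noise-Shaped Chebyshev Iteration (\texttt{NSCI})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Vector $v$, coefficients $a_0,\dots,a_n$, weight matrix $G\succ0$.
\STATE Factor $G=R^*R$ with $R$ \emph{lower} triangular and $R_{tt}>0$. Set $x_{-1}\gets0$, $x_0\gets v$.
\FOR{$t=1,\dots,n$}
\STATE $r_t\gets2Ax_{t-1}-Bx_{t-2}$
\STATE $\tilde r_t\gets r_t-\sum_{j<t}(R_{tj}/R_{tt})\,e_j$
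\STATE $x_t\approx B^{-1}\tilde r_t$, solved with tolerance $\tau_t=1/(1+R_{tt})$
\STATE $e_t\gets Bx_t-r_t$
\ENDFOR
\ENSURE $y=\sum_{t=0}^na_tx_t$
\end{algorithmic}
\end{algorithm}

Outside the solves, the algorithm makes at most $2n+1$ products, stores $O(n)$ vectors and uses $O(n^2d)$ operations, once $R$ is known.

\subsection{Paying for a determinant}
Feedback controls the quadratic form $G$ of the errors at a price set by its determinant.

\begin{lemma}\label{lem:shape}
The errors $\xi_t=B^{-1}e_t$ of Algorithm~\ref{alg} satisfy $\|R\xi\|\le\|x\|$. If $G\succeq W^*W$ for a lower triangular $W$ with unit diagonal, then the total precision is at most $\frac12\log\det G+n\log2$. Neither statement depends on the formula in Step~3.
\end{lemma}
\begin{proof}See Appendix~\ref{app:shape}.\end{proof}

Bounding each error separately, as relaxation strategies do, leads to $\frac12\sum_t\log G_{tt}$ instead. The gain from feedback is the gap in Hadamard's inequality $\det G\le\prod_tG_{tt}$.

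\subsection{Convergence argument}
We choose $G$ as a sum of two terms. The first keeps the iterates bounded, and the second controls the output error in~\eqref{eq:error}.

\begin{theorem}\label{thm:upper}
Let $f$ be continuous with $n\ge1$. Let $p$ be a polynomial of degree $n$ within $\eps/2$ of $f$, and let $\Gamma$ be the leading $n\times n$ block of $\Gamma_p$. Run Algorithm~\ref{alg} with the coefficients of $p$ and with
\[
G=64n^6\,(I+\Gamma^\top\Gamma/\eps^2).
\]
Then the output satisfies~\eqref{eq:goal}, and the total precision is at most $h+3n\log4n$. Moreover,
\[
Q(f,\eps,\kappa)\le\frac{h+3n\log5n}{\log(1/\rho)}+3n,
\]
and a deterministic algorithm achieves this bound.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}\label{rem:stoch}
A stochastic solver typically satisfies~\eqref{eq:solve} in mean square, conditionally on the past. The proofs of Lemma~\ref{lem:shape} and of Theorems~\ref{thm:upper} and~\ref{thm:damped} combine~\eqref{eq:solve} only with triangle inequalities and deterministic linear estimates. They remain valid when every vector norm is replaced by its root mean square.
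\end{remark}

\subsection{Lower bounds}
Fix an instance $(A,B,v)$. Call $y$ \emph{reachable with $q$ products} if $y\in\cW_q$ for some chain
\[
\cW_0=\spn\{v\},\qquad \cW_t=\cW_{t-1}+\spn\{M_tu_t\},\qquad u_t\in\cW_{t-1},\quad M_t\in\{A,B\}.
\]
The chain may be chosen with full knowledge of the instance. It suffices to study such chains.

\begin{lemma}\label{lem:reduce}
Let $q=Q(f,\eps,\kappa)$ and $\eps'>\eps$. For every instance of the form~\eqref{eq:class}, some $y$ reachable with $q$ products satisfies $\|y-f(H)v\|_B\le\eps'\|v\|_B$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}

The next theorem shows that the determinant in Theorem~\ref{thm:upper} is a cost that every algorithm pays.

\begin{theorem}\label{thm:lower}
Let $f$ be continuous, and let $\Gamma^{(m)}$ be the leading $m\times m$ block of $\Gamma_f$. For every $m\ge1$,
\begin{equation}\label{eq:lower}
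Q(f,\eps,\kappa)\log\frac1\rho\ \ge\ \frac12\log\det\Big(I+\frac{\Gamma^{(m)\top}\Gamma^{(m)}}{\eps^2}\Big)-\frac m2 .
\end{equation}
In particular, $Q(f,\eps,\kappa)\ge(h-\frac32n)/\log(1/\rho)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The proof extracts from the algorithm a matrix polynomial in a variable $\lambda$ that represents the spectrum of $B$. This polynomial is close to $\Gamma^{(m)}$ on average over $[1,\kappa]$ and vanishes at $0$. Its minors, of all sizes, have degree at most the number of products.

Theorem~\ref{thm:lower} says little when $h$ is small compared with $n$. A second bound covers that case. It shows that the outer degree and the inner factor $\sqrt\kappa$ multiply.

\begin{theorem}\label{thm:degree}
If $f$ is continuous and $|f|\le1$, then $Q(f,\eps,\kappa)\ge\sqrt\kappa\,\big(c\,n(f,3\eps)-\ell\big)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:degree}.\end{proof}

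\begin{corollary}\label{cor:main}
In (a) and (b), fix $\kappa$ and a continuous nonconstant $f$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] If $h/(n\log2n)\to\infty$, then $Q(f,\eps,\kappa)\sim h/\log(1/\rho)$. This holds for polynomials, and for every $f$ analytic on $[-1,1]$ with $\sigma_j\ge\exp(-e^{o(j)})$. If $f$ is analytic and $\sigma_j=e^{-(b+o(1))j}$ with $b>0$, then
\[
Q(f,\eps,\kappa)\sim\frac{\log^2(1/\eps)}{2b\log(1/\rho)} .
\]
\item[(b)] $Q(f,\eps,\kappa)=O(\log(1/\eps))$ if and only if $f$ is a rational function.
\item[(c)] Let $T_n(\cos\theta)=\cos n\theta$. Then $Q(T_n,\eps,\kappa)=\Theta(\sqrt\kappa\,n\log(n/\eps))$, uniformly in $n\ge1$, $\kappa\ge2$ and $\eps\le c$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{Extension to a damped recurrence}
The term $n\log n$ pays for stability, since the Chebyshev recurrence does not damp errors at any frequency. By Corollary~\ref{cor:main}(c), it cannot be removed in general. If $f$ is hard to approximate only near one point, however, we can damp the other frequencies. For $|\omega|=1$, replace Step~3 by
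\begin{equation}\label{eq:damped}
r_t\gets B\Big(x_{t-1}-\frac{1+\omega^2}{4}x_{t-2}\Big)+\omega A\Big(x_{t-1}-\frac12x_{t-2}\Big).
\end{equation}
For $\omega=1$ this is Nesterov's form of momentum. A complex product or solve is carried out as two real ones.

\begin{theorem}\label{thm:damped}
Let $0<\eta\le1$, $|\omega|=1$ and $M\ge1$. Suppose that
\[
f(x)=\int\frac{d\nu(w)}{1-2wx+w^2},
\]
where $\nu$ is a complex measure of total variation at most $M$, supported in $|w-(1-\eta)\omega|\le\eta/5$. Put $\ell'=\log(M/(\eta\eps))$. Then Algorithm~\ref{alg}, with the recurrence~\eqref{eq:damped} and suitable inputs, achieves~\eqref{eq:goal} in $O(\ell'/\eta)$ steps with total precision $O(\ell'/\eta+\ell'^2)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:damped}.\end{proof}

For $\ell'\le1/\eta$, the average precision per solve is an absolute constant.

\section{Application to Power Iteration, Spectral Projection and CCA}
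Cauchy's formula splits a function into pieces of the form required by Theorem~\ref{thm:damped}. We use this for two tasks. The first is to compute $H^sv$, the result of $s$ steps of the power method. The second is to compute $\sign(H)v$, which gives the spectral projection $\frac12(v+\sign(H)v)$. Define $Q_{\sign}(\Delta,\eps,\kappa)$ as in Definition~\ref{def:Q}, under the promise that $H$ has no eigenvalue in $(-\Delta,\Delta)$.

\begin{theorem}\label{thm:app}
The following bounds hold with absolute constants.
\begin{enumerate}
\item[(a)] For integers $s\ge C$ and $e^{-s}\le\eps\le1/s$,
\[
Q(x^s,\eps,\kappa)=\Theta\Big(\sqrt\kappa\,\big(\sqrt{s\ell}+\ell^2\big)\Big).
\]
\item[(b)] For $0<\Delta\le c$ and $\eps\le\Delta^2$,
\[
Q_{\sign}(\Delta,\eps,\kappa)=\Theta\Big(\sqrt\kappa\,\Big(\frac\ell\Delta+\ell^2\log\frac1\Delta\Big)\Big).
\]
\end{enumerate}
The algorithms take $O(\sqrt{s\ell})$ and $O(\ell/\Delta)$ steps, respectively. With any inner solver, their total precision is bounded by the same expressions without the factor $\sqrt\kappa$.
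\end{theorem}
\begin{proof}See Appendix~\ref{app:app}.\end{proof}

Whenever the first term dominates, these bounds improve on nested Chebyshev iteration by the factor $\log(1/\eps)$.

In CCA, two views of $N$ samples have regularized covariances $\Sigma_{11},\Sigma_{22}\succ0$ and cross-covariance $\Sigma_{12}$. Let $d$ be the total number of features, and put
\[
A=\begin{bmatrix}0&\Sigma_{12}\\ \Sigma_{12}^\top&0\end{bmatrix},\qquad
B=\begin{bmatrix}\Sigma_{11}&0\\0&\Sigma_{22}\end{bmatrix}.
\]
Then $-B\preceq A\preceq B$, and the positive eigenvalues of $H$ are the nonzero canonical correlations. Let $\Pi$ be the $B$-orthogonal projector onto the eigenvectors whose eigenvalue exceeds a given $\vartheta\in(0,1)$.

\begin{corollary}
Suppose that no eigenvalue lies within $2\Delta$ of $\vartheta$, where $\Delta\le c$, and let $\eps\le\Delta^2$. Suppose that a solver achieves~\eqref{eq:solve} in mean square in time $\mathcal T\log(2/\tau)$, with $\mathcal T\ge Nd$. After a precomputation that is independent of the data, one can find $y$ with $\E\|y-\Pi v\|_B^2\le\eps^2\|v\|_B^2$ in time
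\[
O\Big(\mathcal T\Big(\frac\ell\Delta+\ell^2\log\frac1\Delta\Big)+\frac{d\,\ell^2}{\Delta^2}\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:app}(b) and Remark~\ref{rem:stoch} to the pencil $((A-\vartheta B)/2,B)$. The bound on the total precision does not use the scale of $B$. The last term is the cost of the feedback sums.
\end{proof}

Accelerated variance reduction gives $\mathcal T=O(d(N+\sqrt{N\tilde\kappa}))$, where $\tilde\kappa$ is the finite-sum condition number~\cite{All18}. The feedback cost is dominated by the first term when $N\ge\ell/\Delta$. The running time does not depend on the rank of $\Pi$.

\section{Conclusion}
The worst-case number of products needed to apply a function of a definite pencil is its Hankel entropy divided by $\log(1/\rho)$, up to an additive $O(\sqrt\kappa\,n\log 2n)$. A Chebyshev iteration with error feedback attains this value. For a general $f$ with $h\ll n\log n$, our bounds leave a factor of about $\log n$ undecided. The examples $T_n$ and $x^s$ show that both ends of this range occur.

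The hard instances of Theorem~\ref{thm:lower} have dimension at least exponential in the number of products, so better bounds may exist in moderate dimension. The lower bounds concern the vector $f(H)v$ and do not apply to finding an eigenvector up to scale. Rounding errors have not been analyzed.

\appendix

\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:hankel}}\label{app:hankel}
(a) By~\eqref{eq:coef}, the $a_j$ are Fourier coefficients of a function bounded by $2\|f\|_\infty$. So $\Gamma_f$ is a submatrix of a multiplication operator on $L^2$ of the circle, and $\|\Gamma_f\|\le2\|f\|_\infty$. If $p$ has degree $n$, then $\Gamma_p$ vanishes outside its leading $n\times n$ block. Polynomial approximation now gives compactness and $\sigma_{n+1}\le\eps$.

(b) The divided difference of $(1-2wx+w^2)^{-1}$ in $x$ is $2w(1-2wx+w^2)^{-1}(1-2wy+w^2)^{-1}$. Comparing powers of $w$ gives $U_m[x,y]=2\sum_{i+j=m-1}U_i(x)U_j(y)$. Hence every $r$ analytic on $[-1,1]$ satisfies
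\begin{equation}\label{eq:loewner}
r[x,y]=2\sum_{i,j\ge0}(\Gamma_r)_{ij}U_i(x)U_j(y).
\end{equation}
Let $r=p_1/p_2$ with degrees at most $k$. Then $p_2(x)p_2(y)r[x,y]$ is a polynomial of degree less than $k$ in $x$, so the kernel~\eqref{eq:loewner} has rank at most $k$. By orthonormality of the $U_i$, so does $\Gamma_r$. If $\|f-r\|_\infty\le\eps/2$, part (a) gives $\sigma_{k+1}\le\eps$, and the bound follows.

(c) Let $p$ have degree $n$ and lie within $\eps/2$ of $f$. By~\eqref{eq:loewner}, $(p[x_i,y_j])=2V_1^\top\Gamma_pV_2$, where $V_1,V_2$ are $n\times k$ matrices of norm at most $\sqrt{kn^3}$. Also $|f[x_i,y_j]-p[x_i,y_j]|\le\eps/\delta$. The $j$th singular value of the matrix of divided differences of $f$ is therefore at most
\[
2kn^3(\sigma_j+\eps)+k\eps/\delta\le k(4n^3+1/\delta)\max\{\sigma_j,\eps\}.
\]
Multiply over $j\le k$ and take logarithms. \qed

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
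Put $\delta_t=x_t-B^{-1}\tilde r_t$. Steps 4 and 6 give $(R\xi)_t=R_{tt}\delta_t$. By~\eqref{eq:solve}, $\|\delta_t\|_B\le\tau_t(\|x_t\|_B+\|\delta_t\|_B)$. Since $\tau_t/(1-\tau_t)=1/R_{tt}$, we obtain $\|(R\xi)_t\|_B\le\|x_t\|_B$. This proves the first claim.

Because $R$ is lower triangular, $R_{tt}^2$ is the minimum of $u^*Gu$ over all $u$ with $u_t=1$ and $u_j=0$ for $j<t$. Every such $u$ has $(Wu)_t=1$, so $R_{tt}\ge1$. Thus $\sum_t\log(1+R_{tt})\le n\log2+\sum_t\log R_{tt}$, and $\prod_tR_{tt}^2=\det G$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
Let the instance have dimension $m$. For a large $N$, identify $\R^{mN}$ with the $m\times N$ matrices, on which $A$ and $B$ act by left multiplication. Fix a unit vector $b\in\R^N$ and put $\hat v=vb^\top$. Let $O$ be a Haar-distributed orthogonal map of $\R^{mN}$. Run an algorithm with $q$ requests on the input $(OAO^\top,OBO^\top,O\hat v)$, which has the form~\eqref{eq:class}.

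Write the $t$th query vector as $O\hat u_t$, and let $M_t\in\{A,B\}$ indicate the requested matrix. Write the output as $O\hat u_{q+1}$. Put
\[
\cK_0=\spn\{\hat v\},\qquad \cK_t=\cK_{t-1}+\spn\{\hat u_t,M_t\hat u_t\}.
\]
We condition on the internal randomness of the algorithm and sample $O$ gradually. Before step $t$, its restriction to $\cK_{t-1}$ has been revealed, and the past determines the query vector and $M_t$. Conditionally on the past, $O$ is uniform among orthogonal maps with this restriction.

Consider the component of the query vector orthogonal to $O\cK_{t-1}$. Its preimage under $O$ is uniform on a sphere in $\cK_{t-1}^\perp$. We generate it as a multiple of the projection onto $\cK_{t-1}^\perp$ of a fresh standard Gaussian $m\times N$ matrix $Z_t$. Then
\begin{equation}\label{eq:fresh}
\hat u_t\in\cK_{t-1}+\spn\{Z_t\},\qquad 1\le t\le q+1 .
\end{equation}
For $t\le q$ we next reveal the image of $M_t\hat u_t$. Each of these operations reveals $O^\top$ or $O$ on one vector determined by the past. By invariance of Haar measure, the conditional law stays uniform (cf.\ \cite[Theorem~3.1]{DEM26}).

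The rows of $Z_1,\dots,Z_{q+1}$ span a uniformly random subspace of $\R^N$ of dimension $m(q+1)$. Let $b_\perp$ be the component of $b$ orthogonal to it. Then $\E(1-\|b_\perp\|^2)=m(q+1)/N$. For large $N$, the event $\|b_\perp\|\ge\eps/\eps'$ has probability greater than $1/2$. Fix an outcome in this event on which the algorithm succeeds.

The linear map $\pi(X)=Xb_\perp/\|b_\perp\|^2$ commutes with left multiplication, sends $\hat v$ to $v$, and annihilates every $Z_t$. By~\eqref{eq:fresh}, the spaces $\cW_t=\pi(\cK_t)$ form a chain, and $y=\pi(\hat u_{q+1})\in\cW_q$. Finally,
\[
\|y-f(H)v\|_B\le\|\hat u_{q+1}-f(H)\hat v\|_B/\|b_\perp\|\le\eps'\|v\|_B . \qquad\qed
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Normalize $\|v\|_B=1$ and put $K=8n^3$. Since $\|R\xi\|^2=K^2(\|\xi\|^2+\|\Gamma\xi\|^2/\eps^2)$, Lemma~\ref{lem:shape} gives
\[
\|\xi\|\le\|x\|/K,\qquad\|\Gamma\xi\|\le\eps\|x\|/K .
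\]
The first identity in~\eqref{eq:error}, the bound $|U_j|\le j+1$ and Young's convolution inequality yield
\[
\|x\|\le2n^{3/2}+n^2\|\xi\|\le2n^{3/2}+\tfrac12\|x\| .
\]
So $\|x\|\le4n^{3/2}$. By the second identity and Cauchy--Schwarz,
\[
\|y-p(H)v\|_B\le n^{3/2}\|\Gamma\xi\|\le4n^3\eps/K=\eps/2 .
\]
Together with $\|f-p\|_\infty\le\eps/2$, this proves~\eqref{eq:goal}.

Lemma~\ref{lem:hankel}(a) gives $\sigma_j(\Gamma)\le\sigma_j+\eps$, and hence
\[
\tfrac12\log\big(1+\sigma_j(\Gamma)^2/\eps^2\big)\le\log(2+\sigma_j/\eps)\le\log3+\log_+(\sigma_j/\eps).
\]
By Lemma~\ref{lem:shape} with $W=I$, the total precision is at most $h+n\log(48n^3)$. With the Chebyshev inner solver, the solves use at most $(h+n\log(96n^3))/\log(1/\rho)$ products. The other steps use at most $2n+1\le3n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $q=Q(f,\eps,\kappa)$ and fix $\eps'>\eps$.

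\paragraph{Step 1: a measure on $[1,\kappa]$.}
The function $\lambda(z)=(1-\rho z)(1-\rho/z)/(1-\rho)^2$ maps the unit circle onto $[1,\kappa]$ and vanishes at $z=\rho$. Let $\mu$ be the image under $\lambda$ of the Poisson measure of the circle at the point $\rho$. If $P$ is a vector-valued polynomial of degree at most $q$, then $z^qP(\lambda(z))$ is a polynomial in $z$. The logarithm of its Euclidean norm is subharmonic. Evaluating at $z=\rho$ gives
\begin{equation}\label{eq:BW}
\log\|P(0)\|\le q\log\frac1\rho+\int\log\|P\|\,d\mu .
\end{equation}

\paragraph{Step 2: the instance.}
Let $\mathcal F=\bigoplus_{k\ge0}L^2(\mu^{k+1})$, over the reals. The component of $u\in\mathcal F$ at level $k$ is a function $u^{(k)}(\lambda_0,\dots,\lambda_k)$. Define the following operators.
\begin{itemize}
\item $B$ multiplies each component by its first variable $\lambda_0$.
\item $L$ inserts a new first variable: $(Lu)^{(k+1)}(\lambda_0,\dots,\lambda_{k+1})=u^{(k)}(\lambda_1,\dots,\lambda_{k+1})$, and $(Lu)^{(0)}=0$.
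\item $S=L^*$ discards level $0$ and integrates out the first variable at the other levels.
\end{itemize}
Put $H=(L+S)/2$, and let $v$ be the constant $1$ at level $0$. Then $I\preceq B\preceq\kappa I$, and $\|H\|\le1$ because $L$ is an isometry. From $SL=I$ and $Sv=0$ we get $U_k(H)v=L^kv$. Hence \emph{the level-$k$ component of $f(H)v$ is the constant $a_k$}.

Consider the pencil $(B^{1/2}HB^{1/2},B)$ with starting vector $B^{-1/2}v$. The change of variables $u\mapsto B^{1/2}u$ turns its $B$-norm into the norm of $\mathcal F$. It turns the two available products into $BH$ and $B$, and the target into $f(H)v$.

To obtain a finite instance, first compress $B$ and $H$ to the subspace of levels at most $k_0$ and polynomials of degree at most $k_0$ in each variable. The bounds on $B$ and $H$ are preserved. Each product raises the level and the degrees by at most one. So for $k_0\ge q$, the vectors reachable with $q$ products do not change. The compressed target tends to $f(H)v$ as $k_0\to\infty$, because the two agree when $f$ is a polynomial of degree at most $k_0$.

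Apply Lemma~\ref{lem:reduce} with an accuracy between $\eps$ and $\eps'$, and take $k_0$ large. We obtain vectors $g_1,\dots,g_q$ and $y$ such that
\[
\cG_t=\spn\{g_1,\dots,g_t\},\quad \cW_t=\spn\{v\}+B\cG_t,\quad g_t\in\{u_t,Hu_t\},\quad u_t\in\cW_{t-1},
\]
and $y\in\cW_q$ with $\|y-f(H)v\|\le\eps'$. All these vectors have finitely many nonzero components, each of which is a polynomial.

\paragraph{Step 3: two invariance properties.}
On polynomial vectors define
\[
(Du)^{(k)}(\lambda_0,\lambda_1,\dots)=\frac{u^{(k)}(\lambda_0,\lambda_1,\dots)-u^{(k)}(0,\lambda_1,\dots)}{\lambda_0}.
\]
Then $Dv=0$, $DB=I$ and $DL=0$. In particular, $D\cW_t=\cG_t$. We claim that
\begin{equation}\label{eq:inv}
SB^r\cW_t\subseteq\cW_t\quad(r\ge0),\qquad Dg_t\in\cG_{t-1}.
\end{equation}
For $t=0$ the first statement holds because $SB^rv=0$. Assume it for $t-1$. Then $Su_t\in\cW_{t-1}$. In both cases we can therefore write $g_t=w+\alpha Lu_t$, with $w\in\cW_{t-1}$ and $\alpha\in\{0,\frac12\}$. It follows that $Dg_t=Dw\in\cG_{t-1}$, and that
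\[
SB^r(Bg_t)=SB^{r+1}w+\alpha\Big(\int\lambda^{r+1}d\mu\Big)u_t\in\cW_{t-1}.
\]
This proves~\eqref{eq:inv}. So $\cW_q$ is invariant under $S$, and $D$ is a nilpotent operator on $\cG_q$.

\paragraph{Step 4: a matrix polynomial.}
Regard $\lambda_0,\lambda_1,\dots$ as independent random variables with law $\mu$. For $0\le i,j<m$ define the polynomial
\[
Y_{ij}(\lambda)=\E\big[y^{(i+j+1)}\,\big|\,\lambda_j=\lambda\big],
\]
and put $\bar Y=\int Y\,d\mu$. With $e=y-f(H)v$, we have $Y_{ij}-a_{i+j+1}=\E[e^{(i+j+1)}\,|\,\lambda_j]$. Each level occurs in at most $m$ entries. Within one level, different entries condition on different variables, so their centered parts are orthogonal projections of that component onto mutually orthogonal subspaces. These two observations give
\begin{equation}\label{eq:close}
\int\|Y-\Gamma^{(m)}\|_F^2\,d\mu\le m\eps'^2,\qquad\int\|Y-\bar Y\|_F^2\,d\mu\le\eps'^2 .
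\end{equation}

Equivalently, $Y_{ij}$ is the level-$(i+1)$ component of $S^jy$, integrated over all variables but the first. By~\eqref{eq:inv}, $S^jy=\alpha_jv+Bz_j$ with $z_j\in\cG_q$. Define the linear functionals $\phi_i(z)=\E\,z^{(i+1)}(0,\lambda_1,\dots,\lambda_{i+1})$. Since $v$ lies at level $0$, expansion in the first variable gives
\[
Y_{ij}(\lambda)=\lambda\sum_{r\ge0}\lambda^r\phi_i(D^rz_j).
\]
In a basis of $\cG_q$ this reads
\begin{equation}\label{eq:real}
Y(\lambda)=\lambda\,\Phi(I-\lambda J)^{-1}X,
\end{equation}
where $\Phi$ and $X$ are constant matrices and $J$ is nilpotent of size at most $q$.

\paragraph{Step 5: the determinant.}
Let $Z$ be any real $m\times m$ matrix. A square submatrix of $Z-Y(\lambda)$ has the form $Z'-\lambda\Phi'(I-\lambda J)^{-1}X'$, by~\eqref{eq:real}. Since $\det(I-\lambda J)=1$, its determinant equals
\[
\det\begin{bmatrix}I-\lambda J&\lambda X'\\ \Phi'&Z'\end{bmatrix}.
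\]
At most $q$ rows depend on $\lambda$. So every minor of $Z-Y(\lambda)$ has degree at most $q$.

For $\tau>0$, let $P(\lambda)$ be the vector of all minors of $E(\lambda)=(Z-Y(\lambda))/\tau$, including the empty minor $1$. For real $\lambda$, the Cauchy--Binet formula gives
\[
\|P\|^2=\det(I+E^\top E)\le\exp\|E\|_F^2 .
\]
Since $Y(0)=0$, inequality~\eqref{eq:BW} becomes
\begin{equation}\label{eq:master}
\frac12\log\det\Big(I+\frac{Z^\top Z}{\tau^2}\Big)\le q\log\frac1\rho+\frac1{2\tau^2}\int\|Z-Y\|_F^2\,d\mu .
\end{equation}
Take $Z=\Gamma^{(m)}$ and $\tau=\eps'$, use~\eqref{eq:close}, and let $\eps'\downarrow\eps$. This proves~\eqref{eq:lower}.

It remains to deduce the bound in terms of $h$. If $n=0$, then $h=0$. Otherwise take $m=n$, and let $p$ be as in Theorem~\ref{thm:upper}. Both $\Gamma_f$ and $\Gamma^{(n)}$, padded with zeros, are within $\eps$ of $\Gamma_p$. With $s_j=\sigma_j(\Gamma^{(n)})/\eps$ we get
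\[
\log_+(\sigma_j/\eps)\le\log(2+s_j)\le\tfrac12\log(1+s_j^2)+\tfrac12\log5 .
\]
Only $j\le n$ contribute to $h$. Hence $h\le q\log(1/\rho)+\frac n2(1+\log5)\le q\log(1/\rho)+\frac32n$. \qed

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}
Let $q=Q(f,\eps,\kappa)$ and $T=\sqrt{\kappa-1}\ge1$. We approximate $f(\cos\theta)$ near each angle $\phi$ and then glue the approximations together. For $|t|\le T$ put
\[
b(t)=1+t^2,\qquad a(t)=\operatorname{Re}\big(e^{i\phi}(1+it)^2\big),\qquad \psi(t)=f\Big(\frac{a(t)}{b(t)}\Big)=f\big(\cos(\phi+2\arctan t)\big).
\]
Let $\delta$ be the uniform distance on $[-T,T]$ from $\psi$ to the polynomials of degree at most $2q$. By the alternation theorem, there are finitely many points $t_i$ and weights $\omega_i$ with $\sum_i|\omega_i|=1$ and $\sum_i\omega_i(\psi-P)(t_i)=\delta$ for all such polynomials $P$.

Take $A=\operatorname{diag}(a(t_i))$, $B=\operatorname{diag}(b(t_i))$ and $v_i=(|\omega_i|/b(t_i))^{1/2}$. This instance has the form~\eqref{eq:class}, and $\|v\|_B=1$. A vector reachable with $q$ products has entries $P(t_i)v_i$ with $\deg P\le2q$. By Cauchy--Schwarz its error is at least $\delta$. Lemma~\ref{lem:reduce} gives $\delta\le\eps$.

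Let $P$ be the best approximation. It is bounded by $2$ on $[-T,T]$. By Proposition~\ref{prop}(a), it is bounded by $M=2e^{2q/T}$ on the complex unit disc. The function $t(\zeta)=\zeta/(1+\sqrt{1-\zeta^2})$ maps the disc into itself, and $t(\sin\alpha)=\tan(\alpha/2)$ for $|\alpha|<\pi/2$. So the Taylor coefficients of $P(t(\zeta))$ are bounded by $M$.

Truncate this series at degree $k=\lceil\log_2(M/\eps)\rceil$ and substitute $\zeta=\sin\alpha$. The result is a real trigonometric polynomial $F_\phi$ of degree at most $k$ with
\[
|F_\phi(\alpha)-f(\cos(\phi+\alpha))|\le2\eps\quad(|\alpha|\le\pi/6),\qquad |F_\phi|\le(k+1)M\ \text{ on }\R .
\]

Put $\phi_j=2\pi j/(N+1)$ for $0\le j\le N$. The sum of the functions $\cos^{2N}((\theta-\phi_j)/2)$ is the constant $(N+1)\binom{2N}{N}4^{-N}\ge1$. Dividing by it gives a partition of unity $\chi_j$. The trigonometric polynomial $\sum_j\chi_j(\theta)F_{\phi_j}(\theta-\phi_j)$ has degree at most $N+k$. It differs from $f(\cos\theta)$ by at most
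\[
2\eps+(N+1)\cos^{2N}(\pi/12)\big((k+1)M+1\big),
\]
which is at most $3\eps$ for some $N=O(k)$. Taking the even part gives $n(f,3\eps)\le C(q/\sqrt\kappa+\ell)$. \qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}
(a) The first statement follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For a nonconstant polynomial, $n$ is bounded and $h\to\infty$. For analytic $f$, Proposition~\ref{prop}(b) gives $n=O(\ell)$. Suppose that $\sigma_j\ge\exp(-e^{o(j)})$. For any fixed $K$ and all large $\ell$, the first $\lceil K\log\ell\rceil$ singular values then exceed $\sqrt\eps$. So $h\ge\frac K2\ell\log\ell$, and $h/(n\log2n)\to\infty$. If $\sigma_j=e^{-(b+o(1))j}$, summation gives $h\sim\ell^2/(2b)$.

(b) By~\eqref{eq:lower}, $\liminf_{\eps\to0}Q/\ell\ge\operatorname{rank}\Gamma^{(m)}/\log(1/\rho)$ for every $m$. So $Q=O(\ell)$ forces $\Gamma_f$ to have finite rank. By Kronecker's theorem~\cite{Pel03}, this means that $\sum_ja_jz^j$ is rational. Since $a_j\to0$, for large $j$ the sequence $a_j$ is a finite combination of terms $j^rw^j$ with $|w|<1$. Thus $f$ is a polynomial plus a combination of $w$-derivatives of $(1-2wx+w^2)^{-1}$, and so $f$ is rational.

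Conversely, let $f$ be rational. Up to a scalar, $f(H)$ is a fixed product of factors $B^{-1}(A-\zeta B)$ and $(A-\zeta'B)^{-1}B$, with $\zeta'\notin[-1,1]$. The norms of these factors and the condition numbers of the inverted matrices are bounded in terms of $f$ and $\kappa$. Richardson iteration on the normal equations applies each factor with $O(\ell)$ products.

(c) We have $T_n=(U_n-U_{n-2})/2$. So $\Gamma^{(n)}$ has norm at most $1$, and Theorem~\ref{thm:upper} gives the upper bound. Also $\|\Gamma^{(n)}\|_F^2\ge n/4$. Hence at least $3n/16$ singular values of $\Gamma^{(n)}$ are at least $1/4$.

Use Appendix~\ref{app:lower} with $m=n$ and $\eps'=2\eps\le1/32$. By~\eqref{eq:close}, $\|\bar Y-\Gamma^{(n)}\|_F^2\le n/1024$. Mirsky's inequality gives the same bound for $\sum_j(\sigma_j(\bar Y)-\sigma_j(\Gamma^{(n)}))^2$. So at least $n/8$ singular values of $\bar Y$ are at least $1/8$. Take $Z=\bar Y$ and $\tau=\eps'/\sqrt n$ in~\eqref{eq:master}, and use the second bound in~\eqref{eq:close}:
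\[
q\log\frac1\rho\ge\frac n{16}\log\frac{n}{256\eps^2}-\frac n2 .
\]
This is $\Omega(n\log(n/\eps))$ when $\eps$ is below a small absolute constant. \qed

\section{Proof of Theorem~\ref{thm:damped}}\label{app:damped}
\paragraph{The recurrence.}
For $x=\cos\theta$ define
\[
F(z,x)=\Big(1-\frac z2\Big)^2-\omega z\Big(1-\frac z2\Big)x+\frac{\omega^2z^2}4=\prod_\pm\Big(1-z\,\frac{1+\omega e^{\pm i\theta}}2\Big),
\]
and write $1/F=\sum_tP_t(x)z^t$. The factorization shows that $|P_t|\le t+1$ on $[-1,1]$. For the recurrence~\eqref{eq:damped}, both identities in~\eqref{eq:error} hold with $P_t$ in place of $U_t$.

For $|z|<1$, each factor of $F$ has modulus at least
\[
\frac{|2-z|-|z|}2=\frac{2(1-\operatorname{Re}z)}{|2-z|+|z|}\ge\frac{|1-z|^2}4 .
\]
So $(1-z)^4/F$ is bounded by $16$ on the disc. The lower triangular Toeplitz matrices with this symbol have norm at most $16$. Let $W$ be the $n\times n$ lower triangular Toeplitz matrix with symbol $(1-z)^{-4}$. It has unit diagonal, and $\|W^{-1}\|\le16$. Working in an eigenbasis of $H$, we obtain
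\begin{equation}\label{eq:gain}
\Big\|\Big(\sum_{j=1}^tP_{t-j}(H)\xi_j\Big)_{t=1}^n\Big\|\le16\|W\xi\| .
\end{equation}

\paragraph{The coefficients.}
Substitute $z=2w/(\omega+w)$. Then $(1-2wx+w^2)^{-1}=(1-z/2)^2/F(z,x)$. The point $w_0=(1-\eta)\omega$ maps to $z_0=1-\eta/(2-\eta)$. On the support of $\nu$,
\[
|z-z_0|=\frac{2|w-w_0|}{|\omega+w|\,(2-\eta)}\le\frac{2\eta/5}{(4/5)(2-\eta)}=\frac{1-z_0}2 .
\]
Hence $f=\sum_t\gamma_tP_t$ with $\gamma_t=\int z^t\,d\nu'(z)$, where $\nu'$ is supported in this disc and has total variation at most $3M$. In particular, $|\gamma_t|\le3Me^{-\eta t/4}$. We can choose $n=O(\ell'/\eta)$ such that
\[
\sum_{t>n}(t+1)|\gamma_t|\le\delta:=\frac\eps{8n^3}.
\]
Let $\Gamma$ be the $n\times n$ Hankel matrix of the sequence $\gamma_1,\dots,\gamma_n,0,0,\dots$. Run the algorithm with coefficients $\gamma_0,\dots,\gamma_n$ and with
\[
G=32^2\,W^*W+\Gamma^*\Gamma/\delta^2 .
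\]

\paragraph{Accuracy.}
Let $\|v\|_B=1$. Lemma~\ref{lem:shape} gives $\|W\xi\|\le\|x\|/32$ and $\|\Gamma\xi\|\le\delta\|x\|$. By~\eqref{eq:gain}, $\|x\|\le2n^{3/2}+\frac12\|x\|$. As in Appendix~\ref{app:upper}, the total error is at most $\delta+n^{3/2}\|\Gamma\xi\|\le(1+4n^3)\delta\le\eps$.

\paragraph{Cost.}
We have $\det W=1$ and $\sigma_j(\Gamma W^{-1})\le16\,\sigma_j(\Gamma)$. By Lemma~\ref{lem:shape}, the total precision is at most
\begin{equation}\label{eq:cost}
n\log64+\frac12\sum_{j=1}^n\log\big(1+\sigma_j(\Gamma)^2/\delta^2\big).
\end{equation}
Let $\mathbf u(z)=(1,z,\dots,z^{n-1})^\top$. By the choice of $n$, the matrix $\Gamma$ is within $\delta$ of $\int z\,\mathbf u(z)\mathbf u(z)^\top d\nu'$ in norm. Replace the first factor $\mathbf u(z)$ by its Taylor polynomial of degree $k-1$ at $z_0$. The resulting matrix has rank at most $k$. Cauchy's estimate on the disc of radius $1-z_0$ bounds the change in each entry of $\mathbf u$ by $2^{1-k}$. Therefore
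\[
\sigma_{k+1}(\Gamma)\le\delta+3Mn\,2^{1-k}\le2\delta
\]
for some $k=O(\ell')$. Also $\sigma_1(\Gamma)\le3Mn$, and $\log(3Mn/\delta)=O(\ell')$. So~\eqref{eq:cost} is $O(n+\ell'^2)$. \qed

\section{Proof of Theorem~\ref{thm:app}}\label{app:app}

\subsection{Upper bounds}
Let $f$ be entire. Deform the circle in~\eqref{eq:coef} to a contour inside the unit disc that winds once around $0$. Summing against $U_j(x)$ gives
\begin{equation}\label{eq:cauchy}
f(x)=\frac1{2\pi i}\oint\frac{(w^{-1}-w)\,f\big((w+w^{-1})/2\big)}{1-2wx+w^2}\,dw .
\end{equation}
We use contours $w=e^{i\alpha-\beta}$, on which $(w+w^{-1})/2=\cos(\alpha+i\beta)$. We cut the contour into arcs, apply Theorem~\ref{thm:damped} to each with an equal share of the error, and return the real part of the sum. With the Chebyshev inner solver, the number of products is $O(\sqrt\kappa)$ times the sum of the total precision and the number of steps.

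(a) Take the constant $\beta=\sqrt{\ell/s}\in[s^{-1/2},1]$. Then $|\cos(\alpha+i\beta)|^2\le1-\sin^2\alpha+2\beta^2$, so
\[
|\cos(\alpha+i\beta)|^s\le\exp\big(\ell-\tfrac s2\sin^2\alpha\big).
\]
The denominator in~\eqref{eq:cauchy} has modulus at least $(1-e^{-\beta})^2\ge c/s\ge c\eps$. The part of the contour with $|\sin\alpha|\ge3\beta$ therefore contributes $O(\eps^{5/2})$, and we drop it. The rest splits into $O(1)$ arcs that fit Theorem~\ref{thm:damped} with $\eta=1-e^{-\beta}$ and $M=O(1/\eps)$. Each takes $O(\ell/\beta)=O(\sqrt{s\ell})$ steps and total precision $O(\sqrt{s\ell}+\ell^2)$.

(b) The function $f(x)=\erf(\sqrt{2\ell}\,x/\Delta)$ is within $\eps^2$ of $\sign x$ for $|x|\ge\Delta$. Take $\beta(\alpha)=\frac12\max\{\Delta,|\cos\alpha|\}$. On this contour, $\zeta=\cos(\alpha+i\beta)$ satisfies
\[
|\operatorname{Re}\zeta|\ge|\cos\alpha|,\qquad|\operatorname{Im}\zeta|\le\max\{\Delta,|\cos\alpha|\},
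\]
so $\operatorname{Re}\zeta^2\ge-\Delta^2$. The formula $\erf z=\frac{2z}{\sqrt\pi}\int_0^1e^{-t^2z^2}dt$ then gives $|f(\zeta)|\le e^{O(\ell)}$.

The part of the contour with $2^{-j-1}<\beta\le2^{-j}$ consists of at most four arcs of length $O(2^{-j})$. It splits into $O(1)$ arcs that fit Theorem~\ref{thm:damped} with $\eta=\Theta(2^{-j})$. These take $O(2^j\ell)$ steps and total precision $O(2^j\ell+\ell^2)$. Summing over $2^j\le2/\Delta$ proves the claim.

\subsection{Lower bounds}
(a) A polynomial within $3\eps$ of $x^s$ is bounded by $4\eps$ on $[-e^{-\ell/s},e^{-\ell/s}]$ and is at least $1/2$ at $x=1$. Since $\ell\le s$, Proposition~\ref{prop}(a) bounds its growth between these sets by $\exp(C\deg\cdot\sqrt{\ell/s})$. So $n(x^s,3\eps)\ge c\sqrt{s\ell}$, and Theorem~\ref{thm:degree} gives
\begin{equation}\label{eq:pow}
Q/\sqrt\kappa\ge c\sqrt{s\ell}-\ell .
\end{equation}
As $\ell\ge\log s$ is large, this settles the case $\ell\le s^{1/3}$.

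Suppose that $\ell>s^{1/3}$. For $1\le k\le s$ put $b=\lfloor s/k\rfloor$, and define positive nodes by
\[
x_i^b=\frac34+\frac i{4k},\qquad y_i^b=\frac14+\frac i{4k},\qquad 1\le i\le k .
\]
Then $x_i-y_j\ge1/(4s)$. For $f=x^s$ we have $f[x,y]=\sum_{r=0}^{s-1}x^ry^{s-1-r}$. Expand $\det(f[x_i,y_j])$ by Cauchy--Binet. Generalized Vandermonde determinants with increasing positive nodes and increasing exponents are positive, so all terms have the same sign.

Keep only the term with $r\in\{0,b,\dots,(k-1)b\}$. Since $y_j^s\ge4^{-2k}$,
\[
|\det(f[x_i,y_j])|\ge4^{-2k^2}\prod_{i<j}\Big(\frac{j-i}{4k}\Big)^2\ge e^{-Ck^2}.
\]
Lemma~\ref{lem:hankel}(c) gives $h\ge k\ell-Ck^2-Ck\log s$. Choosing $k$ as a small multiple of $\ell$ yields $h\ge c\ell^2$. By Theorem~\ref{thm:lower} and Proposition~\ref{prop}(c),
\[
Q/\sqrt\kappa\ge c\ell^2-C\sqrt{s\ell}.
\]
Adding a small multiple of this inequality to~\eqref{eq:pow} proves (a).

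(b) Given a pair as in~\eqref{eq:class}, form
\[
\hat A=\begin{bmatrix}\Delta B&A/2\\A/2&-\Delta B\end{bmatrix},\qquad\hat B=\begin{bmatrix}B&0\\0&B\end{bmatrix},\qquad\hat H=\hat B^{-1}\hat A .
\]
The matrix $\hat H^2$ is block diagonal with blocks $\Delta^2I+H^2/4$. So the new pair satisfies~\eqref{eq:class} and the gap promise. The leading block of $\sign(\hat H)$ is $f(H)$, where
\[
f(x)=\big(1+x^2/(4\Delta^2)\big)^{-1/2}.
\]
Each product with the new pair costs at most four with the old one. Hence $Q_{\sign}\ge Q(f,\eps,\kappa)/4$.

The function $f$ is analytic and bounded by $2$ in $|\operatorname{Im}x|\le\Delta$, so $n=O(\ell/\Delta)$ by Proposition~\ref{prop}(b). Conversely, let $p$ be within $3\eps$ of $f$. Since $f\ge\Delta\ge\sqrt\eps$ on $[-1,1]$, the polynomial $(1+x^2/(4\Delta^2))p^2-1$ is bounded there by $9\sqrt\eps$. It equals $-1$ at $x=2i\Delta$. Proposition~\ref{prop}(a) gives $\deg p\ge c\ell/\Delta$. For small $\Delta$, Theorem~\ref{thm:degree} now yields
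\begin{equation}\label{eq:sgn}
Q(f,\eps,\kappa)/\sqrt\kappa\ge c\ell/\Delta .
\end{equation}
Put $\Lambda=\log(1/\Delta)$. If $\ell\Lambda\le1/\Delta$, we are done.

Suppose that $\ell\Lambda>1/\Delta$. For even $k$ put $u_i=\frac\Lambda2(1+i/k)$ and $x_i=-y_i=2\Delta\sinh u_i$, for $1\le i\le k$. Then $\Delta\le x_i\le1$, $f(x_i)=f(y_i)=1/\cosh u_i$, and
\[
f[x_i,y_j]=-\frac{\tanh((u_i-u_j)/2)}{2\Delta\cosh u_i\cosh u_j}.
\]
The denominators are at most $2/\Delta$. For even $k$, Schur's Pfaffian identity states that
\[
\det\Big(\tanh\frac{u_i-u_j}2\Big)=\prod_{i<j}\tanh^2\frac{u_i-u_j}2 .
\]
The nodes $u_i$ have spacing $\Lambda/(2k)$, and $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$. Comparing the sum of logarithms with this integral gives
\[
\log|\det(f[x_i,y_j])|\ge-\pi^2k^2/\Lambda-k\log(2/\Delta).
\]
Let $k$ be the largest even integer not exceeding $\ell\Lambda/20$. Lemma~\ref{lem:hankel}(c) gives
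\[
h\ge k\ell/2-Ck\log(\ell/\Delta)\ge c\ell^2\Lambda ,
\]
because $\log(\ell/\Delta)/\ell\to0$ uniformly in the present case as $\Delta\to0$. By Theorem~\ref{thm:lower}, $Q(f,\eps,\kappa)/\sqrt\kappa\ge c\ell^2\Lambda-C\ell/\Delta$. Adding a small multiple of this inequality to~\eqref{eq:sgn} proves (b). \qed

\end{document}
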